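# Identification of the Choquet integral on heterogeneous product sets from finitely many indifference curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many indifference curves are needed to recover a non-additive Choquet integral on $X=X_1\times X_2$ when neither the value functions nor the correspondence between the criteria is known. Capacities are assumed strictly monotone, and value functions increasing with range $\mathbb R$. Two curves are compatible with every capacity. Any three reveal the sign of the interaction and one pair of commensurate levels. Among models with differentiable value functions having positive derivatives, they determine the whole model. Without differentiability, the answer depends on the common denominator $L$ of the relative levels of the curves. We find the exact threshold for $L$ when the commensurate points on the two outer curves are known. When they are not, the same threshold is valid except for at most two values of $L$ per capacity, and a hyperbolic triangle group shows that an exception does occur. With three or more criteria, one indifference surface determines the preference relation.

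## 1 Introduction

The Choquet integral entered decision theory as a model of choice under uncertainty (Schmeidler, 1989) and was later taken up in multicriteria analysis. There it requires the levels of different criteria to be comparable. The usual solution is to ask the decision maker for reference levels that have the same meaning on every criterion (Labreuche and Grabisch, 2003).

Timonin (2015) showed that this information is already contained in the preferences. He axiomatized the integral on a heterogeneous set $X_1\times X_2$ and obtained the commensurate pairs as the frontier $\Theta$ between two regions on which the relation is additive. For a strictly monotone non-additive capacity, the relation determines the capacity, and it determines the value functions up to a common unit and origin. The case of $n$ criteria is treated in Timonin (2016a), and the confounding of capacity and value functions in learning is discussed in Timonin (2016b).

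Later identification results cover wider classes of models. Bresson et al. (2021) study hierarchies of Choquet integrals. Mononen (2023, 2024) identifies interpersonal comparisons and state-dependent utilities in min-of-means and dual-self models. All these results start from the entire preference relation or the entire evaluation function.

The additive model has a more economical tradition. A staircase drawn between two indifference curves gives equally spaced points on both criteria (Fishburn, 1965; Krantz et al., 1971). For the Choquet integral, the steps change size where the staircase crosses $\Theta$, and the position of $\Theta$ is unknown. This paper asks which finite families of curves nevertheless determine the model. To our knowledge the question has not been considered before.

It turns out that non-additivity helps. Given two curves, all but finitely many choices of a third between them determine a non-additive model, whereas for an additive model a dense set of choices fails. Throughout, capacities are strictly monotone, value functions have range $\mathbb R$, and each curve is observed in full and without error.

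Section 2 defines the model. Section 3 introduces three conditions on a family of curves. Section 4 states the theorems, and Section 5 interprets them. All proofs are in the Appendix.

## 2 Choquet integral with two criteria

**Definition 1.** A *capacity* on a finite set $N$ is a function $\nu:2^N\to[0,1]$ with $\nu(\varnothing)=0$ and $\nu(N)=1$ that increases with inclusion. In this paper all capacities increase strictly.

For $N=\{1,2\}$ put $a=\nu(\{1\})$ and $b=1-\nu(\{2\})$, so that $a,b\in(0,1)$.

**Definition 2.** The *Choquet integral* of $(s,t)\in\mathbb R^2$ is
$$C(\nu,(s,t))=\begin{cases}as+(1-a)t,& s\ge t,\\ bs+(1-b)t,& s\le t.\end{cases}$$

### 2.1 The model

Let $X_1$ and $X_2$ be linearly ordered sets. A *model* is a capacity $\nu$ together with increasing bijections $f_i:X_i\to\mathbb R$, called value functions. It ranks $x\in X_1\times X_2$ by $C(\nu,(f_1(x_1),f_2(x_2)))$. The *curve of level* $c$ is the set where this number equals $c$. Each curve meets $\Theta=\{x:f_1(x_1)=f_2(x_2)\}$ in one point, which we call its *corner*.

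Two models are *equivalent* if they have the same capacity and their value functions differ by one common positive affine transformation.

**Definition 3.** Let $\mathcal K$ be a finite family of curves of a model. A *rival* is any model, additive or not, of which every member of $\mathcal K$ is a curve. A rival is *anchored* if it has the same corners as the given model on the lowest and highest members of $\mathcal K$. The family *determines* the model if every rival is equivalent to it.

The curves are given only as subsets of $X$. Their levels are not part of the data.

### 2.2 Constants of a capacity

The capacity is additive if and only if $a=b$. Otherwise the sign of $a-b=\nu(\{1\})+\nu(\{2\})-1$ tells whether the criteria are substitutes or complements. Across $\Theta$ the weights of the two criteria change by the factors
$$\frac{\max(a,b)}{\min(a,b)}\qquad\text{and}\qquad\frac{\max(1-a,1-b)}{\min(1-a,1-b)}.$$
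We use the following notation:

- $\rho$ is the smaller factor, $\sigma$ is the larger, and $\lambda=\rho\sigma$;
- $w=\min(a,b,1-a,1-b)$ is the smallest weight;
- $q$ is the denominator of $\rho$ in lowest terms, with $q=\infty$ if $\rho$ is irrational.

For a non-additive capacity, direct calculation gives
$$w=\frac{\rho-1}{\lambda-1}\le\frac1{1+\rho}.\tag{1}$$

## 3 Conditions on the curves

**Definition 4.** Let the curves in $\mathcal K$ have levels $c_0<\dots<c_k$. The *index* $L$ of $\mathcal K$ is the least common denominator of the numbers $(c_j-c_0)/(c_k-c_0)$. If one of them is irrational, $L=\infty$.

Three equally spaced curves have index 2, while curves of levels $0,2,5$ have index 5. The conditions are as follows, with $1/\infty=0$.

**C1.** $L\ge 1/(qw)$.

**C2.** $L\ge 1+\rho$.

**C3.** $L>(1+\rho)/(1-w)$.

### 3.1 Discussion of conditions

Only the index enters the conditions, and the number of curves does not. Indeed, if $\mathcal K$ has at least three curves and a finite index, every rival of a non-additive model shares all $L+1$ equally spaced curves from $c_0$ to $c_k$ (Lemmas 3 and 5).

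Condition **C1** is arithmetic. It can fail only if $\rho$ is a fraction with a small denominator. Condition **C2** demands a large index when the integral is close to the minimum or the maximum. Condition **C3** is slightly stronger than **C2**. By (1), their right-hand sides differ by at most $1+1/\rho<2$, so at most two integers satisfy **C2** and violate **C3**. All three conditions hold if $L\ge2+1/w$.

For example, let $\nu(\{1\})=0.505$ and $\nu(\{2\})=0.99$. Then $\rho=2$ and $w=0.01$, so **C1** requires $L\ge100$. After a small perturbation that makes $\rho$ irrational, all three conditions hold for $L\ge4$.

## 4 Identification theorems

**Theorem 1.** *Let $\mathcal K$ be a finite family of curves of a non-additive model.*

1. *Suppose $\mathcal K$ has two curves. Choose any capacity, and a point on each curve such that one point exceeds the other on both criteria. Then there is a rival with this capacity and these corners.*
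2. *Suppose $\mathcal K$ has at least three curves. Then every rival is non-additive and has the same sign of $\nu(\{1\})+\nu(\{2\})-1$. It has the same corner on every curve of $\mathcal K$ other than the lowest and the highest.*
3. *Suppose $\mathcal K$ has at least three curves and $X_1,X_2$ are open real intervals. If the value functions of the model and of a rival are differentiable with positive derivatives, then the rival is equivalent to the model.*

Differentiability has no meaning on abstract criteria sets. The next theorem does without it.

**Theorem 2.** *Let $\mathcal K$ be a finite family of at least three curves of a non-additive model.*

1. *If **C1** and **C3** hold, then $\mathcal K$ determines the model.*
2. *If **C1** and **C2** hold, then every anchored rival is equivalent to the model.*
3. *If **C1** or **C2** fails, then for every $\lambda'>\lambda$ there is an anchored rival whose capacity has the constant $\lambda'$ in place of $\lambda$.*
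4. *The inequality in **C3** cannot be made weak in part 1. Let*
$$\nu(\{1\})=\frac{9+\sqrt{21}}{30}\approx0.453,\qquad \nu(\{2\})=\frac{21+\sqrt{21}}{30}\approx0.853,$$
*and let $\mathcal K$ consist of four equally spaced curves. Then **C1** and **C2** hold and $L=(1+\rho)/(1-w)$, but there is a rival in which $\nu(\{1\})$ and $\nu(\{2\})$ are exchanged.*

Thus **C1** and **C2** are necessary and sufficient for uniqueness among anchored rivals. For unrestricted rivals they remain so outside the at most two indices that satisfy **C2** and violate **C3**. We do not classify the unrestricted rivals at those indices.

### 4.1 Uniqueness and commensurateness

By Theorem 1, the commensurate point on a curve is fixed by any one better curve and any one worse curve. This holds even when the capacity remains unknown.

Now fix two curves and vary a third between them. Only finitely many fractions in $(0,1)$ have a denominator below $2+1/w$, so all but finitely many choices determine the model.

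The additive model behaves differently. The functions $s+t$ and $s+t+\varepsilon(\sin2\pi s+\sin2\pi t)$, for small $\varepsilon>0$, have the same curves at all integer levels. Hence no family of finite index determines an additive preference, even among analytic value functions.

### 4.2 Extension to $n$ dimensions

For $n$ criteria, a model again consists of a strictly monotone capacity and increasing bijections $f_i:X_i\to\mathbb R$. The integral is
$$C(\nu,y)=\sum_{\varnothing\ne E\subseteq N}m(E)\min_{i\in E}y_i,$$
where $m$ is the Möbius transform of $\nu$. The arithmetic conditions are peculiar to two dimensions.

**Theorem 3.** *Let $n\ge3$. Two models with one indifference class in common represent the same preference relation.*

## 5 Applications

### 5.1 Multicriteria decision analysis

Two reference alternatives declared to be commensurate are two known points of $\Theta$. If the curves through them are elicited, together with one curve in between, only anchored rivals remain. Parts 2 and 3 of Theorem 2 then say exactly when the capacity is identified. Under **C1** and **C3** the declaration is redundant, because the same three curves confirm or refute it.

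### 5.2 State-dependent utility

Let the criteria be two states of the world, each with its own utility function onto $\mathbb R$. Three curves of a non-additive model reveal whether the decision maker is ambiguity averse or ambiguity seeking. If outcomes are amounts of money and utilities are known to have positive derivatives, the curves also separate the capacity from both utility functions. Neither lotteries nor constant acts are used.

### 5.3 Social choice

For a society of two agents, $\Theta$ consists of the allocations at which the planner regards them as equally well off. Three social indifference curves of a non-additive model reveal one such allocation. The weights are harder to recover. In part 4 of Theorem 2, two planners agree on four entire curves and disagree about which agent has the larger weight.

# Appendix

Section A.1 outlines the argument. Sections A.2–A.4 describe the rivals and prove Theorem 1. Sections A.5–A.8 prove Theorem 2, and Section A.9 proves Theorem 3.

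## A.1 Proof sketch

1. Straighten the two outer curves in two ways, using the weights on either side of $\Theta$ (Section A.2).
2. Describe a rival by one homeomorphism $B$, which conjugates two groups of piecewise linear maps (Section A.3).
3. In the differentiable case, use an attracting fixed point to show that $B$ is affine (Section A.4).
4. Under **C3**, use a commutation relation to locate the outer corners (Section A.5).
5. Under **C1** and **C2**, build an expanding map from the group and deduce that $B$ is affine for every anchored rival (Section A.6).
6. If **C1** or **C2** fails, build rivals from the escape times of an expanding map with holes (Section A.7).

## A.2 Technical lemmas

Reversing the orders on both $X_i$ and the signs of both $f_i$ exchanges $a$ and $b$. Exchanging the criteria replaces $(a,b)$ by $(1-b,1-a)$. Neither operation changes $\rho,\sigma,w$ or $L$. We may therefore assume $a>b$ and $a+b\le1$. Then
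$$\sigma=\frac ab,\qquad\rho=\frac{1-b}{1-a},\qquad w=b.$$

Primes always refer to a rival, whose value functions are $g_1,g_2$. We put $\sigma'=a'/b'$, $\rho'=(1-b')/(1-a')$ and $\lambda'=\rho'\sigma'$, without assuming any inequalities among these numbers. Note that $\lambda'>1$ if and only if $a'>b'$.

Passing to equivalent models, we give the outer curves the levels $0$ and $\ell$ in both models. Here $\ell=L$ if $L$ is finite, and $\ell=1$ otherwise. Put
$$\alpha=a\ell,\qquad\beta=b\ell,\qquad I=[0,\beta),\qquad J=[\beta,\ell).$$
Define an increasing homeomorphism $M$ of $\mathbb R$ by
$$M(u)=\sigma u\ \text{ on }[0,\beta],\qquad M(u)=u/\rho\ \text{ on }[\beta-\ell,0],\qquad M(u+\ell)=M(u)+\ell.$$
It compares the two ends of the staircase between the outer curves, in the manner of the invariant of Mather (1974). Writing composition as a product, let
$$R_c(u)=u+c,\qquad S_c=M^{-1}R_cM,\qquad P_c=R_c^{-1}S_c,\qquad z_c=-(1-b)c.$$
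All these maps commute with $R_\ell=S_\ell$. If $\chi$ is the indicator of $I+\ell\mathbb Z$, the right slope of $M$ is $\lambda^{\chi}/\rho$. Hence the right slope of $S_c$ is
$$D^+S_c(u)=\lambda^{\chi(u)-\chi(S_cu)}.\tag{2}$$

Finally, define
$$U_1(s)=\begin{cases}bs,&s\le\ell,\\ M^{-1}(as),&s\ge0,\end{cases}\qquad U_2(t)=\begin{cases}-(1-b)t,&t\ge0,\\ M^{-1}(-(1-a)t),&t\le\ell.\end{cases}$$
In each case the formulas agree on $[0,\ell]$. Both maps are homeomorphisms of $\mathbb R$, the first increasing and the second decreasing. These definitions, formula (2) and the next lemma apply to every model.

**Lemma 1.** *In the coordinates $u_i=U_i(f_i(x_i))$, the curve of level $c\in[0,\ell]$ is the graph $u_1=H_c(u_2)$, where $H_c=R_c$ on $(-\infty,z_c]$ and $H_c=S_c$ on $[z_c,\infty)$. Its corner has $u_2=z_c$. In particular, $H_0=\mathrm{id}$ and $H_\ell=R_\ell$.*

*Proof.* Let $(s,t)$ be the values of a point on the curve. If $t\ge c$, then $s\le c$, $u_2\le z_c$, and $u_1-u_2=bs+(1-b)t=c$. If $t\le c$, then $s\ge c$, $u_2\ge z_c$, and $M(u_1)-M(u_2)=as+(1-a)t=c$. ∎

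**Lemma 2.** *Let $0<c<\ell$. In every model, $P_c$ fixes $z_c$ and has slope $1/\lambda$ near it. If $a>b$, then $P_c$ has exactly two fixed points modulo $\ell$. The second is repelling, and $z_c$ attracts an open interval of length $\ell$.*

*Proof.* We have $z_c\in(\beta-\ell,0)$ and $S_c(z_c)=bc=R_c(z_c)\in(0,\beta)$. The first claim follows from (2).

Let $\mu(u)$ be the length of $[u,u+c]\cap(I+\ell\mathbb Z)$. Then
$$M(u+c)-M(u)-c=(\sigma-1/\rho)(\mu(u)-bc).$$
For $a>b$, the difference $P_c(u)-u$ therefore has the sign of $bc-\mu(u)$. The function $\mu$ is the overlap of a sliding arc with a fixed arc of the circle $\mathbb R/\ell\mathbb Z$. In each period it rises once, with slope 1, from $\max(0,c+\beta-\ell)$ to $\min(c,\beta)$. It falls back once with slope $-1$, and is otherwise constant. The value $bc$ lies strictly between these extremes. So $P_c(u)-u$ has exactly two zeros per period and changes sign at both. ∎

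## A.3 Describing the rivals

**Lemma 3.** *Fix a capacity $\nu'$. The normalized models with this capacity that share the two outer curves correspond, through*
$$U_i'g_i=BU_if_i\qquad(i=1,2),$$
*to the increasing homeomorphisms $B$ of $\mathbb R$ that commute with $R_\ell$. Such a model shares the curve of level $c\in(0,\ell)$ if and only if*
$$BR_c=R_cB,\qquad BS_c=S_c'B,\qquad B(z_c)=z_c'.\tag{3}$$
*In that case $a'>b'$.*

*Proof.* The maps $B_i=U_i'g_if_i^{-1}U_i^{-1}$ are increasing homeomorphisms, and any two such homeomorphisms define value functions $g_i$. By Lemma 1, sharing the lowest curve means $B_1=B_2=B$. Sharing the highest then means $BR_\ell=R_\ell B$.

Suppose the curve of level $c$ is shared, and has level $c'\in(0,\ell)$ in the second model. Then $BH_c=H'_{c'}B$. Far to the left this reads $BR_c=R_{c'}B$, and far to the right it reads $BS_c=S'_{c'}B$. All maps in these two identities commute with $R_\ell$, so both identities hold everywhere. Since $B-\mathrm{id}$ is bounded, iterating the first gives $c'=c$.

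It follows that $H_c=B^{-1}H_c'B$ equals $R_c$ to the left of $B^{-1}(z_c')$ and $S_c$ to the right of it. Thus $R_c=S_c$ between $z_c$ and $B^{-1}(z'_c)$. By Lemma 2 these two points coincide, which proves (3). Moreover $P_c'=BP_cB^{-1}$ has an attracting fixed point at $z_c'$, so $\lambda'>1$.

Conversely, (3) gives $BH_c=H'_cB$. ∎

This proves part 2 of Theorem 1. For part 1, let the chosen points on the lower and upper curves have $u_2$-coordinates $v_0$ and $v_1$. Their $u_1$-coordinates are $v_0$ and $v_1+\ell$. The upper point exceeds the lower on both criteria exactly when $v_0-\ell<v_1<v_0$. In that case we can choose $B$ with $B(v_0)=0$ and $B(v_1)=z'_\ell\in(-\ell,0)$.

By Lemma 1, a rival is anchored if and only if $B(0)=0$ and $B(\beta)=\beta'$. For an anchored rival, (2) and (3) give
$$D^+S_c'(Bu)=(\lambda')^{\chi(u)-\chi(S_cu)}.\tag{4}$$

From now on $\mathcal K$ has at least three curves, and $c$ denotes the level of an inner one.

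**Lemma 4.** *An anchored rival for which $B$ is affine is equivalent to the model.*

*Proof.* The map $B$ fixes $0$ and $\ell$, so it is the identity. Then $\beta'=\beta$ gives $b'=b$, and $P'_c=P_c$ gives $\lambda'=\lambda$. Hence $a'=a$, $U_i'=U_i$ and $g_i=f_i$. ∎

## A.4 Differentiable value functions

Under the assumptions of part 3 of Theorem 1, the maps $g_if_i^{-1}$ and their inverses are differentiable with positive derivatives. In the value coordinates of either model, each curve is a broken line with its only break at the corner. The ratio of its two slopes is $\lambda$ in one model and $\lambda'$ in the other. The change of coordinates preserves both the break and this ratio. So the rival is anchored and $\lambda'=\lambda$.

Since $U_2$ and $U'_2$ are linear near $c$, the map $B$ has a derivative $d$ at $z_c$. For small $h$, the identity $BP_c=P_c'B$ gives
$$B(z_c+h)-z_c'=\lambda^m\bigl(B(z_c+\lambda^{-m}h)-z_c'\bigr)\longrightarrow dh\qquad(m\to\infty).$$
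Thus $B$ is affine with slope $d$ near $z_c$.

If $B$ is affine with slope $d$ on an open interval $V$, then $B=(P_c')^{-1}BP_c$ is piecewise linear on $P_c^{-1}(V)$. By (2) and (4), its right slope there is again $d$. By Lemma 2, iteration shows that $B$ is affine on an interval of length $\ell$, and hence on $\mathbb R$. Lemma 4 completes the proof of Theorem 1. ∎

## A.5 Locating the outer corners

The real numbers for which the first two identities in (3) hold form an additive group. It contains the levels of $\mathcal K$.

If $L=\infty$, this group is dense. Both $B$ and $M'BM^{-1}$ then commute with a dense group of translations, so both are translations. Hence $M'$ has the same slopes as $M$. As $a'>b'$, we get $\sigma'=\sigma$ and $\rho'=\rho$, and so $\nu'=\nu$. Now $B(z_c)=z_c$, which gives $B=\mathrm{id}$. This proves parts 1 and 2 of Theorem 2 for $L=\infty$.

In the rest of the proof of Theorem 2, $L$ is finite and $\ell=L$. The levels are integers that generate $\mathbb Z$. Write $R=R_1$ and $S=S_1$. Every rival satisfies
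$$BR=RB,\qquad BS=S'B.\tag{5}$$

**Lemma 5.** *Let $a'>b'$, and let an increasing homeomorphism $B$ satisfy (5). Then there is an integer $m$ with $B(z_j)=z'_j+mL$ for all $j=1,\dots,L-1$. The map $B$ defines a rival if and only if $m=0$.*

*Proof.* The map $B$ carries the attracting fixed points of $P_j$ to those of $P_j'$. By Lemma 2, $B(z_j)\equiv z'_j$ modulo $L$. Since $z_1-L<z_j\le z_1$, and likewise for $z'_j$, the multiple of $L$ does not depend on $j$. The last claim follows from Lemma 3. ∎

Condition **C3** says that the length $L-\beta$ of $J$ exceeds $1+\rho$. This is the sum of two periods, as in the theorem of Fine and Wilf (1965).

**Lemma 6.** *Under **C3**, every rival is anchored.*

*Proof.* Let $\eta(u)=1$ if $B(u)\in I'+L\mathbb Z$, and $\eta(u)=0$ otherwise. On the circle $\mathbb R/L\mathbb Z$, the zeros of $\eta$ form an arc. By Lemma 5, this arc contains
$$z_{L-1}+L=\beta+1-b\qquad\text{and}\qquad z_1+L=L-1+b.$$
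It does not contain $b=z_1+1$, because $B(b)=b'\in I'$. Hence $\eta=0$ on $[\beta+1,L-1]$.

Let $u\in[\beta,L-1-\rho)$. The points $u$, $u+1$, $u+\rho$ and $u+1+\rho$ lie in $J$, so
$$SR(u)=RS(u)=u+1+\rho.$$
By (5), $S'R=RS'$ on the image of this interval under $B$. Comparing right slopes by formula (2) for the rival gives
$$\eta(u+1)-\eta(u+1+\rho)=\eta(u)-\eta(u+\rho).$$
Both $u+1$ and $u+\rho$ belong to $[\beta+1,L-1]$. Therefore $\eta(u)=\eta(u+1+\rho)=0$. The arc of zeros thus contains $\beta$ and all points just below $L$, so it contains $J$. Since $B(z_1+L)\in J'$, we conclude that $B(J)\subseteq J'$.

In particular, $B(\beta)$ and $S'R(B(\beta))=B(\beta+1+\rho)$ lie in $J'$. Their distance is then $1+\rho'$, so $L-\beta'>1+\rho'$. The preceding argument did not use $a+b\le1$, and we may repeat it with the models exchanged. This gives $B(J)=J'$, so the rival is anchored. ∎

As **C3** implies **C2**, part 1 of Theorem 2 now follows from part 2.

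## A.6 Uniqueness among anchored rivals

Assume **C1** and **C2**, that is, $q\beta\ge1$ and $\rho\le L-1$. Let $G$ be the group generated by $R$ and $S$. We need two observations.

**(a)** $[L-1,L)\subseteq M(J)=[\alpha,L)$. If $\beta\ge1$, this follows from $L-\alpha\ge\beta$. If $\beta<1$, it follows from $L-\alpha=(L-\beta)/\rho>1$.

**(b)** If $\beta<1$, then $S(u)=u+\rho$ on $[\beta,1)$, because $u+\rho<L$ there. Every orbit of the rotation by $\rho$ modulo 1 enters $[0,\beta)$ within a bounded number of steps. For irrational $\rho$ this follows from density of orbits and compactness. For rational $\rho$ the orbits have spacing $1/q\le\beta$.

**Lemma 7.** *There are a map $F:[0,1)\to[0,1)$ and a finite partition of $[0,1)$ into half-open intervals such that, on each of them, $F$ has constant slope $\lambda$ and coincides with an element of $G$.*

*Proof.* If $u\notin I$, apply $S$ and reduce modulo 1 until the point enters $I$. By (b), these steps have slope 1 and their number is bounded. For the resulting point $v$, choose the integer $k$ with $M(v)+k\in[L-1,L)$. By (a), $S^k(v)\in J$, so $S^k$ has right slope $\lambda$ at $v$. Let $F(u)$ be $S^k(v)$ reduced modulo 1. All choices are constant on the pieces of a finite partition into half-open intervals. ∎

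**Lemma 8.** *Every nonempty open $G$-invariant set contains $0$. In particular, the orbit of $0$ is dense.*

*Proof.* Suppose such a set $\Omega$ omits $0$. Both $\Omega$ and $M(\Omega)$ are invariant under $R$, so neither contains an integer. Choose a longest component $V$ of $\Omega$, and translate it into $(0,1)$.

If $V$ misses $I$, then $S$ translates it by $\rho$, and the image reduced modulo 1 is another longest component in $(0,1)$. By (b), we may therefore assume that $V$ meets $I$. Since $M(V)$ contains no integer, (a) gives an integer $k$ with $S^k(V)\subseteq J$. The map $S^k$ has slope $\lambda$ on $V\cap I$ and slope 1 on the rest of $V$. So $S^k(V)$ is a longer component, a contradiction.

For the last claim, consider the complement of the closure of the orbit. ∎

The counting in the next proof follows the classical treatment of maps of constant slope (Parry, 1966; Misiurewicz and Szlenk, 1980). We write $|E|$ for Lebesgue measure.

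**Lemma 9.** *For every anchored rival, $B$ is affine.*

*Proof.* The map $B$ preserves $[0,1)$. By (2), (4) and (5), if $\gamma\in G$ has right slope $\lambda^j$ at $u$, then $B\gamma B^{-1}$ has right slope $(\lambda')^j$ at $B(u)$. So $F'=BFB^{-1}$ has constant slope $\lambda'$ on the image of each piece of $F$.

*Step 1: $\lambda'=\lambda$.* A *cylinder of order $m$* is a nonempty set of points $u$ for which $u,F(u),\dots,F^{m-1}(u)$ lie in prescribed pieces. It is an interval on which $F^m$ has slope $\lambda^m$, so its length is at most $\lambda^{-m}$. The number $r_m$ of these cylinders is therefore at least $\lambda^m$.

Choose $k$ with $\lambda^k>2$, and let $\delta$ be the least length of a cylinder of order $k$. For a cylinder $Z$ of order $m$, the interval $F^m(Z)$ meets at most $2+\lambda^m|Z|/\delta$ cylinders of order $k$. Hence $r_{m+k}\le2r_m+\lambda^m/\delta$. It follows that for some constant $K$,
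$$\lambda^m\le r_m\le K\lambda^m\qquad\text{for all }m.$$
The same reasoning applies to $F'$, which has the same numbers $r_m$. So $\lambda'=\lambda$.

*Step 2: $B$ is absolutely continuous.* Let $\omega$ be the modulus of continuity of $B$. Given $\varepsilon>0$, call a cylinder $Z$ of order $m$ *short* if $|F^m(Z)|<\varepsilon$. We have
$$|Z|=\lambda^{-m}|F^m(Z)|,\qquad|B(Z)|=\lambda^{-m}|B(F^m(Z))|.$$
The short cylinders of order $m$ thus have total length at most $K\varepsilon$, and their images under $B$ have total length at most $K\omega(\varepsilon)$. Every other cylinder satisfies $|B(Z)|\le\lambda^{-m}\le|Z|/\varepsilon$. Therefore
$$|B(E)|\le K\omega(\varepsilon)+|E|/\varepsilon$$
whenever $E$ is a union of cylinders of one order. By increasing limits, the bound extends to all open $E\subseteq(0,1)$. This proves absolute continuity.

*Step 3: every $G$-invariant measurable set is null or has null complement.* Let $E$ be invariant up to null sets, with $|E\cap[0,1)|=2K\varepsilon>0$. For each $m$, the points of $E\cap[0,1)$ whose cylinder of order $m$ is not short have measure at least $K\varepsilon$. The points with this property for infinitely many $m$ also have measure at least $K\varepsilon$. One of them is a Lebesgue density point of $E$.

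Along the corresponding cylinders $Z_m$, the relative measure of $E$ tends to 1. The same is true in $F^m(Z_m)$, because on $Z_m$ the map $F^m$ is affine and coincides with an element of $G$. These image intervals have length at least $\varepsilon$. A subsequence converges to an interval in which $E$ has full measure.

The points near which $E$ has full measure thus form a nonempty open invariant set. By Lemma 8 it contains $0$. This cannot hold for both $E$ and its complement, which proves the claim of this step.

Finally, since $\lambda'=\lambda$, the chain rule shows that the derivative of $B$ is $G$-invariant almost everywhere. By Step 3 it is constant almost everywhere, and by Step 2 the map $B$ is affine. ∎

Lemmas 9 and 4 prove part 2 of Theorem 2.

## A.7 Necessity of conditions

Suppose **C1** or **C2** fails. We first choose sets $\Lambda_1,\Lambda_2\subset\mathbb R$ with the following properties:

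- $0\in\Lambda_1$, $\Lambda_1+1=\Lambda_1$ and $\Lambda_2+\rho=\Lambda_2$;
- in each set, distinct points are more than $\beta$ apart;
- the two sets have the same points in $(-L,0)$.

If **C1** fails, then $\rho$ is rational and $\beta<1/q$. Take $\Lambda_1=\Lambda_2=\frac1q\mathbb Z$.

If **C2** fails, then $\rho>L-1$, and $\beta\le L/(1+\rho)<1$ by (1). Take $\Lambda_1=\mathbb Z$ and
$$\Lambda_2=\{m\rho-j:\ m\in\mathbb Z,\ j=1,\dots,L-1\}.$$
The gaps of $\Lambda_2$ are at least 1. Its points with $m\ge1$ are positive, and those with $m\le-1$ are below $-L$. So the three properties hold.

Define a partial map $\Phi$ on $I$. Put $\Phi(t)=\tilde t$ if $\lambda t\in\tilde t+\Lambda_2$ for some $\tilde t\in I$, and leave $\Phi(t)$ undefined otherwise. Let $e(t)\in\{1,2,\dots,\infty\}$ be the number of defined terms in the sequence $t,\Phi(t),\Phi^2(t),\dots$. For $i=1,2$, put $e_i(u)=e(t)$ if $u\in t+\Lambda_i$ with $t\in I$, and $e_i(u)=0$ otherwise. Then
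$$e_1(u)=e_2(\lambda u)+1\ \text{ on }[0,\beta),\qquad e_1(u)=e_2(u)\ \text{ on }[\beta-L,0).\tag{6}$$
The second identity holds because $u-t\in(-L,0)$ for such $u$ and all $t\in I$.

The translates of $I$ by $\Lambda_2$ have disjoint closures. If $e=\infty$ on an interval, every iterate of $\Phi$ would therefore be affine on it. The lengths of the images would grow without bound, which is impossible. Moreover, each set $\{e\le m\}$ is a finite union of half-open intervals. It follows that $e_1$ and $e_2$ are each finite on a set of positive measure in every interval.

Given $\lambda'>\lambda$, put $\theta=\lambda/\lambda'$ and $\theta^\infty=0$. Define
$$B(u)=k_1\int_0^u\theta^{e_1(t)}\,dt,\qquad A(v)=k_2\int_0^{\rho v}\theta^{e_2(t)}\,dt,$$
with $k_1,k_2$ chosen so that $B(1)=A(1)=1$. Both maps are increasing homeomorphisms that commute with $R$. By (6),
$$AM=\frac{k_2}{k_1}\lambda'B\ \text{ on }[0,\beta],\qquad AM=\frac{k_2}{k_1}B\ \text{ on }[\beta-L,0].$$
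So $AMB^{-1}$ commutes with $R_L$ and is linear on $[0,B(\beta)]$ and on $[B(\beta)-L,0]$, with slope ratio $\lambda'$. It is therefore the map $M'$ of the capacity with
$$a'=A(\alpha)/L,\qquad b'=B(\beta)/L,$$
and this capacity has the constant $\lambda'$. Since $A$ commutes with $R$, (5) holds. Also $B(z_1)\in(\beta'-L,0)$, so $m=0$ in Lemma 5. Thus $B$ defines a rival, which is anchored by construction. This proves part 3 of Theorem 2. ∎

## A.8 A rival with the weights exchanged

We use two published results.

- (Milnor, 1975, Section 3.) Let $\Delta\subset\mathrm{PSL}_2(\mathbb R)$ be the $(3,3,4)$ triangle group. Its preimage in the universal covering group is $\tilde\Delta=\langle r,s,t\mid r^3=s^3=t^4=rst\rangle$, and $rst$ generates the kernel of the covering.
- (Matsumoto, 1987; see also Mann, 2015, Theorem 4.15.) Let the fundamental group of a closed orientable surface of genus at least 2 act on the circle, preserving orientation, with the same Euler number as a given Fuchsian action. Then some continuous monotone map of degree one carries this action to the Fuchsian one.

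Piecewise linear versions of Fuchsian actions go back to Ghys (1987), who obtained them from Birkhoff sections of genus one. Dehornoy (2015) constructed such sections for triangle groups. For $(3,3,4)$, the expansion factor of his return maps is $(5+\sqrt{21})/2$, which is our $\lambda$. We verify the required relations directly.

**The relations.** In part 4 of Theorem 2 we have $L=3$, $\alpha=(9+\sqrt{21})/10$ and $\beta=(9-\sqrt{21})/10$. From $\alpha+\beta=9/5$ and $\alpha\beta=3/5$ we get
$$\rho=2-\beta,\qquad1/\sigma=3\beta-1,\qquad 1/3<\beta<1/2.$$
Thus $\rho$ is irrational and below 2, so **C1** and **C2** hold. Also $L(1-w)=3-\beta=1+\rho$. On one period, $S$ acts as follows.

| Interval | Image under $S$ | Slope |
|---|---|---|
| $[0,1-2\beta]$ | $[3\beta-1,\beta]$ | $1$ |
| $[1-2\beta,\beta]$ | $[\beta,2]$ | $\lambda$ |
| $[\beta,1+\beta]$ | $[2,3]$ | $1$ |
| $[1+\beta,3]$ | $[3,2+3\beta]$ | $1/\lambda$ |

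Let $T=R^3=S^3$ and $W=R^{-2}S$. On $[\beta,1+\beta]$ we have $W(u)=u-\beta$. The map $TW$ sends the first two intervals of the table to $[3\beta,1+\beta]$ and $[1+\beta,3]$. On these, $W$ has slopes $1$ and $1/\lambda$. Hence $TW^2(u)=u+2\beta$ on $[0,\beta]$. Two further applications of $W$ each subtract $\beta$, so $TW^4=\mathrm{id}$ on $[0,\beta]$.

Since $W(\beta)=0$ and $W^4(\beta)=\beta-3$, the images of $[0,\beta]$ under powers of $W$ cover $\mathbb R$. So $TW^4=\mathrm{id}$ everywhere. With $Q=W^{-1}$, we obtain
$$R^3=S^3=Q^4=RSQ=T.\tag{7}$$

**Conjugacy to the Fuchsian action.** By (7), $\Delta$ acts piecewise linearly on $\mathbb R/3\mathbb Z$. This action and the suitably oriented Fuchsian action both lift to $\tilde\Delta$, with $rst$ acting as one positive turn. They therefore have the same Euler class.

Let $\Gamma$ be a torsion-free normal subgroup of finite index in $\Delta$. It is a closed surface group. Matsumoto's theorem gives a continuous monotone map $h$ that carries our action of $\Gamma$ to the Fuchsian one.

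Suppose some fibre of $h$ is a nondegenerate arc. Its stabilizer in $\Gamma$ fixes a point in the Fuchsian action, so it is trivial or cyclic. Every $\Gamma$-orbit then meets the interior of the arc in a discrete set. The $\Delta$-orbit of $0$ is a finite union of $\Gamma$-orbits, so it is not dense. This contradicts Lemma 8. Hence $h$ is a homeomorphism.

Conjugate our action by $h$. As $\Gamma$ is normal, the two actions of any element of $\Delta$ now differ by a homeomorphism that commutes with $\Gamma$. That homeomorphism fixes the attracting fixed points of the elements of $\Gamma$, which are dense, so it is the identity. Thus $h$ conjugates the two actions of $\Delta$.

**The rival.** The exchanged capacity has $(a',b')=(1-b,1-a)$, so $a'>b'$ and $M'(u)=M^{-1}(u+\alpha)-\beta$. Conjugation by $M^{-1}R_\alpha=R_\beta M'$ takes the pair $(R,S')$ to $(S,R)$. By (7), $(RS)^4=(SR)^4=T^3$. Hence $R$, $S'$ and $Q'=(RS')^{-1}T$ also satisfy (7), and they generate a group with a dense orbit.

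The preceding argument shows that this action is conjugate to the same Fuchsian action. So an orientation-preserving homeomorphism of the circle conjugates $(R,S)$ to $(R,S')$. For a lift $B$, we have $BRB^{-1}=RT^j$ and $BSB^{-1}=S'T^k$ with integers $j,k$. Cubing gives $j=k=0$, which is (5). By Lemma 5, a suitable lift defines a rival. This completes the proof of Theorem 2. ∎

## A.9 Three or more criteria

Let $C$ and $C'$ be the integrals of the two models, and let $\varphi_i=g_if_i^{-1}$. After adding constants to the value functions, the common class is
$$\Sigma=\{y\in\mathbb R^n:C(y)=0\}=\{y:C'(\varphi(y))=0\}.$$
Near a point with distinct coordinates, each integral is a weighted mean with positive weights.

**The maps $\varphi_i$ are affine.** Fix $i$ and $t\in\mathbb R$. There is a point $y\in\Sigma$ with $y_i=t$. We can arrange that neither $y$ nor $\varphi(y)$ has two equal coordinates. Indeed, consider a tie between coordinates $j\ne i$ and $k$. Raise $y_j$ slightly and compensate by lowering $y_k$, or a third coordinate if $k=i$. This removes the tie and creates no new one.

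Let $p$ and $p'$ be the weights at $y$ and $\varphi(y)$, and put
$$h_j(u)=p'_j\bigl(\varphi_j(y_j+u/p_j)-\varphi_j(y_j)\bigr).$$
For distinct $i,j,k$ and small $u,v$, we obtain Pexider's equation
$$h_i(u)+h_j(v)+h_k(-u-v)=0.$$
Setting $u$ or $v$ to zero shows that $h_i(u)=h_j(u)=-h_k(-u)$. So $h_i$ is additive and continuous near $0$, hence linear there. Thus $\varphi_i$ is affine near every $t$, and so on $\mathbb R$. Let $s_i>0$ be its slope.

**Interacting criteria have the same $\varphi_i$.** Say that $i$ and $j$ interact in $\nu$ if, for some $E\subseteq N\setminus\{i,j\}$,
$$\nu(E\cup\{i,j\})+\nu(E)\ne\nu(E\cup\{i\})+\nu(E\cup\{j\}).$$
Take $y\in\Sigma$ with $y_i=y_j$, with no other ties, and with $E$ as the set of larger coordinates. Near $y$, the set $\Sigma$ consists of two pieces of distinct hyperplanes. They meet along the subspace $\{x:x_i=x_j,\ p\cdot x=0\}$, where $p$ is the weight vector of either piece.

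Now $\Sigma$ is flat near every point $x$ at which $\varphi(x)$ has no ties. So this subspace lies in one of the hyperplanes $\varphi_k(x_k)=\varphi_l(x_l)$. In terms of the unit vectors, this gives
$$s_k\mathbf e_k-s_l\mathbf e_l=\xi(\mathbf e_i-\mathbf e_j)+\zeta p$$
for some reals $\xi,\zeta$. If $\zeta\ne0$, then at least $n-1\ge2$ entries on the right have the sign of $\zeta$, which is impossible. Hence $\{k,l\}=\{i,j\}$ and $s_i=s_j$. The two maps also agree at $y_i$, so $\varphi_i=\varphi_j$. By symmetry, the same holds if $i$ and $j$ interact in $\nu'$.

**Conclusion.** If the Möbius coefficient $m'(E)$ is nonzero, then any two members of $E$ interact in $\nu'$. So the maps $\varphi_i$, $i\in E$, coincide. By the Möbius form of the integral, $D=C'\circ\varphi$ satisfies $D(y+t\mathbf 1)=D(y)+\kappa t$ for a constant $\kappa$, which is positive by monotonicity. Since $y-C(y)\mathbf 1\in\Sigma$, we get $D(y)=\kappa C(y)$ for every $y$. This proves Theorem 3. ∎
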